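# A sharp threshold for splitting methods on the Gaussian nonsymmetric Eigenvalue Complementarity Problem

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Iusem, Júdice, Sessa and Sarabando asked when their splitting methods for the Eigenvalue Complementarity Problem (EiCP) generate bounded sequences. We answer this question for EiCP$(A,I)$ of large order $n$, where $A$ has independent Gaussian entries of variance $1/n$ and mean $m/n$, with $m$ fixed. We use scalar splitting matrices with a fixed, sufficiently large parameter, and any initial point independent of $A$. If $m>0$, then, except with exponentially small probability, the problem has exactly one normalized solution and the iterates converge to a multiple of it at a linear rate independent of $n$. If $m\le0$, then with probability tending to one the iterates are unbounded and their directions have no limit. For $m<0$, moreover, any method that accesses $A$ only through products $Av$ needs a number of them proportional to $n$ to reach a small fixed residual.

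**KEYWORDS** Eigenvalue problems; complementarity problems; splitting methods; random matrices

**MATHEMATICS SUBJECT CLASSIFICATIONS** 90C33; 65F15; 60B20

## 1. Introduction

Let $A,B\in\mathbb R^{n\times n}$, with $B$ positive definite (PD). The *Eigenvalue Complementarity Problem* EiCP$(A,B)$ [24] asks for $\lambda\in\mathbb R$ and $x\ne0$ such that

$$w=(\lambda B-A)x\ge0,\qquad x\ge0,\qquad x^tw=0.\tag{1}$$

A solution always exists [16]. For symmetric data, the Rayleigh quotient serves as a merit function. For nonsymmetric data it does not, and the available guarantees are limited. The semi-smooth Newton method [2] converges locally, the enumerative method [11] obtains global convergence by branching, and DC methods [19] are guaranteed to approach critical points of a reformulation.

Iusem, Júdice, Sessa and Sarabando [15] proposed writing $A=C-D$ and solving one Linear Complementarity Problem (LCP) with a PD matrix per iteration. Related projection schemes appear in [21]. Two of the methods in [15], called A1 and B1, apply to nonsymmetric $A$. The analysis of A1 assumes that the iterates are bounded, and that of B1 assumes that they converge. Conditions that ensure boundedness and global convergence are posed there as open questions.

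The experiments in [15] are remarkable: on random nonsymmetric problems of order between 10 and 10000, B1 needs at most 15 iterations. However, those matrices $A$ have positive entries. When $B=I$ and $D=0$, B1 is then the ordinary power method, and the Perron–Frobenius theorem explains its success. It remains to understand what happens when the entries have both signs, so that the constraints in (1) are active.

In this paper we take $B=I$ and

$$A=G+m\,uu^t,\qquad u=n^{-1/2}(1,\dots,1)^t,\tag{2}$$

where $G$ has independent $N(0,1/n)$ entries and $m\in\mathbb R$ is fixed. For every $m$, about half of the entries of $A$ are negative. We fix $d>2+|m|$ and study A1 with $D=dI$, and B1 with the recommended choice $D=0$ on the shifted matrix $A+dI$. The initial point is arbitrary but independent of $A$. We prove that the behaviour changes exactly at $m=0$.

- If $m>0$, then, except with exponentially small probability, the EiCP has a unique solution up to scaling. Both methods converge to it and reach accuracy $\epsilon$ in $O(\log(1/\epsilon))$ iterations, uniformly in $n$ (Theorem 4.4).
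- If $m\le0$, then with probability tending to one both methods generate unbounded sequences whose directions do not converge (Theorem 5.3).
- If $m<0$, then no other splitting matrix chosen independently of $A$ restores fast convergence. Every method based on products $Av$ needs $\Omega(n)$ of them to reach a small fixed residual (Theorem 5.4).

The first statement does not come from a spectral gap of $A$. For $0<m<1$, the eigenvalues of $A$ fill the unit disc and none separates from it [26]. The gap is created by the complementarity constraints.

The closest earlier work is in statistical physics. Nonrigorous mean-field calculations predict a transition from a stable equilibrium to irregular motion in random replicator equations [20], threshold-linear networks [17] and Lotka–Volterra systems [6]. Our stability condition $\lambda_*^2>p$ is the one these calculations suggest. Uniqueness for the random LCP of the Lotka–Volterra model is proved in [9] in a range where its matrix is PD. Equilibria of smooth Gaussian vector fields are counted in [3,12], and [3] finds a phase in which all of them are unstable. Iterative methods for cone-constrained eigenvectors of symmetric random matrices are analysed in [18,29]. We know of no earlier proof of a convergence threshold for a nonsymmetric EiCP. Note also that Theorems 4.4 and 5.3 concern the whole infinite sequence of iterates at finite $n$, whereas mean-field limits describe a bounded number of iterations.

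We borrow three ideas: the Jacobian formula for real eigenvalues [10], the transfer of properties from a planted model [1] (see [14] for related arguments in spin glasses), and Gaussian conditioning [5,25]. We combine them with two monotone quantities that replace the missing merit function, and with a uniform bound on products of generalized Jacobians that controls changes of the active set.

Section 2 introduces the algorithm and the notation. Section 3 locates the solutions. Sections 4 and 5 treat positive and nonpositive means, respectively, and Section 6 lists some open questions.

## 2. Splitting methods for a Gaussian EiCP

All norms are Euclidean or spectral. We write $v_+=\max\{v,0\}$, $v_-=(-v)_+$ and $\Sigma=\{x\ge0:\|x\|=1\}$. A *solution* is a pair $(\lambda,x)$ that satisfies (1) with $B=I$ and $x\in\Sigma$. For an index set $S$, $A_S$ is the principal submatrix, and $v_S$ is $v$ with the components outside $S$ set to zero.

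Fix $d>2+|m|$ and $d_0\in(2+|m|,d)$. With scalar splitting matrices, the LCPs of [15] have explicit solutions, and the two methods take the following common form.

**Algorithm S**

▹ **Initialization Step.** Choose $0\ne x^0\ge0$ and one of the variants A1 and B1.

▹ **Iterative Step.** Compute $\lambda_k=(x^k)^tAx^k/\|x^k\|^2$. Put $c_k=d-\lambda_k$ for A1 and $c_k=d$ for B1, and set

$$x^{k+1}=\frac{\big((A+c_kI)x^k\big)_+}{\lambda_k+c_k}.\tag{3}$$

We write $\hat x^k=x^k/\|x^k\|$. The first proposition follows the argument of [15, Propositions 2.2 and 2.3].

**Proposition 2.1:** *Assume that $\|A\|<d$.*

(i) *Algorithm S is well defined, and $\|x^{k+1}-x^k\|^2\le\|x^{k+1}\|^2-\|x^k\|^2$.*

(ii) *If $\{\hat x^k\}$ converges, then its limit is a complementary eigenvector.*

(iii) *If there are finitely many solutions and $\{x^k\}$ is bounded, then $\{\hat x^k\}$ converges.*

**Proof:** We have $0<c_k<2d$ and $\lambda_k+c_k>0$. Since $x^k\ge0$, (3) gives $(x^k)^tx^{k+1}\ge\|x^k\|^2$, which implies (i). The map $\hat x^k\mapsto\hat x^{k+1}$ is continuous on $\Sigma$, and its fixed points satisfy (1). This gives (ii). In case (iii), item (i) shows that $\hat x^{k+1}-\hat x^k\to0$. The cluster points of $\{\hat x^k\}$ then form a connected set of fixed points. This set is finite, so it is a singleton. ■

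Almost surely, every $A_S$ has simple eigenvalues, and for each of its real eigenvectors $x$ the numbers $x_i$ $(i\in S)$ and $(Ax)_i$ $(i\notin S)$ are nonzero. So almost surely there are finitely many solutions, and all of them satisfy $x+w>0$.

Next we define the constants of the analysis. For a standard normal variable $\zeta$, let

$$\psi_0(h)=\mathbb P(\zeta+h>0),\qquad\psi_1(h)=\mathbb E(\zeta+h)_+,\qquad\psi_2(h)=\big(\mathbb E(\zeta+h)_+^2\big)^{1/2},$$

and let $\chi=\psi_1/\psi_2$.

**Proposition 2.2:** *The equation $h=m\chi(h)$ has a unique root $h$. Put*

$$\lambda_*=\psi_2(h),\qquad p=\psi_0(h),\qquad a=\chi(h),\qquad\theta=m(p-a^2).$$

*Then $h$ and $\lambda_*^2-p$ have the sign of $m$. If $m>0$, then $0\le\theta<\lambda_*$.*

**Proof:** Differentiation and the Cauchy–Schwarz inequality give $0<\chi<1$ and $\chi'=(\psi_0-\chi^2)/\psi_2\ge0$. So $h-m\chi(h)$ has roots, and they have the sign of $m$. Its derivative is at least 1 when $m\le0$. When $m>0$, at any root we have

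$$a\theta=h(p-a^2)<hp<\psi_1(h)=a\lambda_*.$$

Hence the derivative $1-\theta/\lambda_*$ is positive at every root, and the root is unique. Finally, Gaussian integration by parts gives $\lambda_*^2=p+h\psi_1(h)$. ■

From now on $h$ denotes this root. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $Ce^{-\kappa n}$. The positive constants $C$ and $\kappa$ may depend on $m$, $d$ and on fixed tolerances, but never on $n$ or $x^0$. We use three standard facts.

**(G1)** A 1-Lipschitz function of independent $N(0,1/n)$ variables exceeds its mean by $\eta$ with probability at most $e^{-n\eta^2/2}$. Outside an event of at most that probability, an $r\times s$ matrix of such variables has norm at most $\sqrt{r/n}+\sqrt{s/n}+\eta$ [28]. In particular, $\|A\|\le d_0$ w.o.p.

**(G2)** An average of $n$ independent variables with uniformly bounded subexponential norms is w.o.p. within any fixed $\eta>0$ of its mean [28].

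**(G3)** Let $q^1,\dots,q^K$ be orthonormal, where $q^j$ is a function of $Gq^1,\dots,Gq^{j-1}$ and of data independent of $G$. Then the vectors $Gq^j$ are independent, have law $N(0,I/n)$, and are independent of those data [5,25]. This holds because, given the earlier products, $G$ is still Gaussian on the orthogonal complement of the earlier vectors.

By the Gram–Schmidt process, any $K\le n$ adaptively chosen vectors lie in the span of a system as in (G3).

## 3. Location of the solutions

For $y\in\mathbb R^n$ with $y_+\ne0$, define

$$\lambda_y=\|y_+\|,\qquad x_y=y_+/\lambda_y,\qquad a_y=u^tx_y,\qquad p_y=|\{i:y_i>0\}|/n,$$

$$A^y=y\,x_y^t+(G+m\,uu^t)(I-x_yx_y^t).\tag{4}$$

The matrix $A^y$ has the law of $A$ conditioned on $Ax_y=y$, and $(\lambda_y,x_y)$ solves EiCP$(A^y,I)$. Let $\gamma$ be the density of $N(0,I/n)$. On $\{y:y_+\neq0\}$ define the measure

$$\nu(dy)=\gamma(y-ma_yu)\,dy.$$

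For a solution with support $S$, we put $\ell=\sqrt{|S|/n}$.

**Proposition 3.1:** (i) *Let $\mathcal B$ be a measurable set of pairs $(A,x)$. The expected number of solutions with $\lambda\ge\ell$ and $(A,x)\in\mathcal B$ is at most*

$$Cn\int\mathbb P\big((A^y,x_y)\in\mathcal B\big)^{1/2}\,\nu(dy).$$

(ii) *For $\tau>0$, the expected number of solutions with $\ell-\tau\le\lambda<\ell$ is at most*

$$C\tau n^2e^{n\tau m_-}\;\nu\{y:0\le\lambda_y-\sqrt{p_y}\le1/n\}.$$

**Proof:** Fix $S$, with $|S|=r+1$. Describe $A_S$ by a real eigenvalue $\lambda$, a unit eigenvector $x$, and the restriction of $A_S$ to $x^\perp$. By [10], this change of variables has Jacobian $|\det(\lambda I-M)|$, where $M$ is the compression of $A_S$ to $\mathbb R^S\cap x^\perp$. Hence, for measurable $f\ge0$, the expected sum of $f(A,x)$ over the solutions with support $S$ equals

$$\int\gamma\big(\lambda x-w-m(u^tx)u\big)\,\mathbb E\Big[\,|\det(\lambda I-M)|\,f(A,x)\;\Big|\;Ax=\lambda x-w\Big]\,d\lambda\,dx\,dw.\tag{5}$$

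Here $x$ ranges over the positive part of the unit sphere of $\mathbb R^S$, and $w\ge0$ is supported outside $S$. For $\lambda>0$, the substitution $y=\lambda x-w$ gives $dy=\lambda^r\,d\lambda\,dx\,dw$.

Under the conditioning, and in a suitable orthonormal basis, $M=G'+\operatorname{diag}(\theta',0,\dots,0)$, where $G'$ has independent $N(0,1/n)$ entries and $|\theta'|\le|m|$. Distinct principal minors of $G'$ are orthogonal in $L^2$, and a minor of order $j$ has second moment $j!/n^j$. Therefore

$$\Delta_r(\lambda):=\mathbb E\det(\lambda I-G')^2=\sum_{j=0}^r\binom rj\frac{j!}{n^j}\lambda^{2(r-j)}=\frac{r!}{n^r}\sum_{i=0}^r\frac{(n\lambda^2)^i}{i!}.$$

We have $(\lambda-\theta')^2\le2\lambda^2+2m^2$, and $\Delta_{r-1}\le n\Delta_r$ for $r\geq1$. So the same expansion gives

$$\mathbb E\det(\lambda I-M)^2\le(2+2m^2n)\Delta_r(\lambda).\tag{6}$$

(i) If $\lambda\ge\ell$, then $\Delta_r(\lambda)\le\lambda^{2r}\sum_{j\le r}\big(r/(n\lambda^2)\big)^j\le n\lambda^{2r}$. Apply the Cauchy–Schwarz inequality and (6) in (5), and sum over $S$.

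(ii) For every real $\lambda$, Stirling's formula gives

$$\Delta_r(\lambda)e^{-n\lambda^2}\le r!/n^r\le e\sqrt n\,\ell^{2r}e^{-n\ell^2}.$$

Since $x^tw=0$, the density in (5) depends on $\lambda$ only through the factor $\exp(-n\lambda^2/2+n\lambda m(u^tx)^2)$. Take $f=1$, $\lambda\in[\ell-\tau,\ell]$ and any $\lambda'\in[\ell,\ell+1/n]$. The integrand of (5) is then at most

$$Cn\,e^{n\tau m_-}(\lambda')^r\,\gamma\big(\lambda'x-w-m(u^tx)u\big).$$

Average this bound over $\lambda'$, integrate in $(\lambda,x,w)$, and sum over $S$. ■

Let $g\sim N(0,I/n)$ be independent of $G$. We now compare $\nu$ with the law of $g+hu$.

**Proposition 3.2:** *Let $F_n:\mathbb R^n\to[0,1]$ be measurable. If $\mathbb EF_n(g+hu)\le Ce^{-\kappa n}$, then $\int F_n\,d\nu\le C'e^{-\kappa'n}$, where $C',\kappa'>0$ depend only on $C,\kappa,m$.*

**Proof:** As a function of $s$, $\gamma(y-su)$ is proportional to $\exp(-n(u^ty-s)^2/2)$. On an interval of length $1/n$, it is therefore at most twice the sum of its values at the endpoints. It follows that

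$$\int F_n\,d\nu\le2\sum_s\mathbb E\Big[F_n(g+su)\,\mathbf 1\{|ma_{g+su}-s|\le1/n\}\Big],$$

where $s$ runs over the $O(n)$ multiples of $1/n$ with $|s|\le|m|+1$.

Put $\eta=\sqrt{\kappa/2}$. If $|s-h|\ge\eta$, then $|m\chi(s)-s|$ is bounded away from zero by Proposition 2.2, while $a_{g+su}$ concentrates at $\chi(s)$ by (G2). These terms are uniformly exponentially small. If $|s-h|<\eta$, then the density of $g+su$ relative to $g+hu$ has second moment at most $e^{n\eta^2}$. By the Cauchy–Schwarz inequality, the term is at most $\sqrt C\,e^{-\kappa n/4}$. ■

We call $(A^y,x_y)$, with $y=g+hu$, the *planted pair*.

**Corollary 3.3:** *Let $m>0$. If a measurable property holds w.o.p. for the planted pair, then w.o.p. it holds for $(A,x)$ for every solution $(\lambda,x)$ of EiCP$(A,I)$.*

**Proof:** Propositions 3.1(i) and 3.2 deal with the solutions that have $\lambda\ge\ell$. Since $\lambda_*>\sqrt p$, (G2) and Proposition 3.2 show that $\nu\{\lambda_y\le\sqrt{p_y}+1/n\}$ is exponentially small. As $m_-=0$, Proposition 3.1(ii) with $\tau=d+1$ excludes w.o.p. all solutions with $-d\le\lambda<\ell$. Solutions with $\lambda<-d$ are excluded by $\|A\|<d$. ■

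## 4. Convergence for the case of positive mean

In this section $m>0$. In Sections 4.1 and 4.2 we work with the planted pair, and we write

$$A=A^y,\qquad\bar x=x_y,\qquad Q=I-\bar x\bar x^t,\qquad S=\{i:y_i>0\}.$$

By (G2), $(\lambda_y,a_y,p_y)$ is w.o.p. within any fixed distance of $(\lambda_*,a,p)$. Moreover,

$$A=(g\bar x^t+GQ)+m\,uu^t+(h-ma_y)u\bar x^t.\tag{7}$$

Multiplying the first term on the right by an orthogonal matrix that depends only on $g$ and has first column $\bar x$ gives a matrix with independent $N(0,1/n)$ entries. Hence $\|A\|\le d_0$ w.o.p. in this model too, and we work on that event.

### 4.1. Reaching a neighbourhood of the solution

**Proposition 4.1:** *For each $\epsilon>0$ there is $K$ such that, for every fixed $x^0$, w.o.p. $\|Q\hat x^k\|<\epsilon$ for some $k\le K$.*

**Proof:** The matrix

$$R=\begin{pmatrix}p/\lambda_*&ma\\ \psi_1(h)-hp&mp\end{pmatrix}$$

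has positive entries and satisfies $R(1,a)^t=\lambda_*(1,a)^t$. So $\lambda_*$ is its Perron root, and $(\omega,1)R=\lambda_*(\omega,1)$ for some $\omega>0$. Put $z=\omega\bar x+u_S$.

Rescale the iterates by setting $v^0=\hat x^0$ and $v^{k+1}=((A+c_kI)v^k)_+/(\lambda_*+c_k)$. Define the nonnegative numbers

$$s_k=\|v^k\|,\quad t_k=u^tv^k,\quad\alpha_k=\bar x^tv^k,\quad\sigma_k=\|Qv^k\|,\quad b_k=z^tv^k,$$

$$r_k=u^t\min\{c_kv^k,(Av^k)_-\},\qquad r_k'=u_S^t\big((A+c_kI)v^k\big)_-.$$

Each is at most $C^{k+1}$, and

$$s_0=1,\quad s_k^2=\alpha_k^2+\sigma_k^2,\quad t_k\le s_k,\quad b_k\le\omega\alpha_k+t_k,\quad r_k\le c_kt_k,\quad0\le c_k\le2d.\tag{8}$$

With $\zeta'$ an independent copy of $\zeta$, let

$$\Psi_1(s,t)=\mathbb E(s\zeta+mt)_+,\qquad\Psi_2(s,t)=\big(\mathbb E(s\zeta+mt)_+^2\big)^{1/2},$$

$$\Gamma(\alpha,\sigma,t)=\mathbb E\big[\mathbf 1\{\zeta+h>0\}\,(\alpha\zeta+\sigma\zeta'+mt)_-\big].$$

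*Step 1.* We claim that, for fixed $K$ and $\eta>0$, w.o.p. the following inequalities hold for all $k\le K$ up to an additive error $\eta$:

$$(\lambda_*+c_k)s_{k+1}\le c_ks_k+\Psi_2(s_k,t_k),\tag{9}$$

$$(\lambda_*+c_k)t_{k+1}\le c_kt_k+\Psi_1(s_k,t_k)-r_k,\tag{10}$$

$$(\lambda_*+c_k)b_{k+1}\ge c_kb_k+\lambda_*(\omega\alpha_k+t_k)+r_k',\tag{11}$$

$$r_k+r_k'\ge\Gamma(\alpha_k,\sigma_k,t_k).\tag{12}$$

Apply (G3) to $Qv^0,\dots,Qv^K$. By (7), up to an arbitrarily small error,

$$Av^k=\alpha_kg+\sigma_kg'+mt_ku,$$

where $g'$ is a combination, with a unit coefficient vector, of $K+1$ independent $N(0,I/n)$ vectors that are independent of $g$. For fixed coefficients, (G2) gives, with arbitrarily small errors,

$$\|(Av^k)_+\|\approx\Psi_2(s_k,t_k),\qquad u^t(Av^k)_+\approx\Psi_1(s_k,t_k),$$

$$u_S^t(Av^k)_-\approx\Gamma(\alpha_k,\sigma_k,t_k),\qquad(\bar x^tAv^k,\;u_S^tAv^k)^t\approx R(\alpha_k,t_k)^t.$$

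The coefficients range over a compact set of fixed dimension. When all the Gaussian vectors have norm at most 2, both sides of each estimate are Lipschitz in the coefficients. A finite net therefore makes the estimates uniform, so they hold for the actual random coefficients.

For $v\ge0$ and $c\ge0$ we have

$$(Av+cv)_+=cv+(Av)_+-\min\{cv,(Av)_-\}=cv+Av+(Av+cv)_-.$$

The first equality gives (9) and (10). The second gives (11), because $z\ge u_S$. Together they yield $(Av)_-=\min\{cv,(Av)_-\}+(Av+cv)_-$, which gives (12).

*Step 2.* Consider infinite nonnegative sequences that satisfy (8)–(12) exactly. We show that $\sigma_k/s_k\to0$.

The functions $\Psi_1,\Psi_2$ are positively homogeneous, and they are strictly increasing in each variable for $s>0$. Also $\Psi_2(1,a)=\lambda_*$ and $\Psi_1(1,a)=\lambda_*a$. By (9) and (10),

$$U_k=\max\{s_k,\;t_k/a\}$$

is nonincreasing. By (8) and (11), $b_k$ is nondecreasing and $b_k\le(1+\omega)s_k$. Hence $b_k$ converges and $r_k'\to0$.

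If $b_1=0$, then (11) gives $\alpha_0=t_0=r_0'=0$. Then (8) gives $r_0=0$ and $\sigma_0=1$, which contradicts (12). So $s_k\ge b_1/(1+\omega)>0$ for $k\ge1$, and $U=\lim U_k$ is positive.

Pass to any subsequence along which the variables at times $k,k+1,k+2$ converge. The three limits satisfy the same inequalities, and each has $\max\{s,t/a\}=U$. By strict monotonicity, one step of (9)–(10) strictly decreases this maximum unless $(s,t)=(U,aU)$. So $(s,t)=(U,aU)$ at the first two times, and (10) shows that the limit of $r_k$ is zero. Thus $r_k\to0$ along the whole sequence.

Now (12) gives $\Gamma(\alpha_k,\sigma_k,t_k)\to0$. Since $\Gamma$ is continuous and is positive whenever $\sigma>0$, we obtain $\sigma_k\to0$.

*Step 3.* Suppose that for every $K$ there are sequences, bounded by $C^{k+1}$, that for $k\le K$ satisfy (8), satisfy (9)–(12) with error $1/K$, and have $\sigma_k\ge\epsilon s_k$. A diagonal subsequence would converge to exact infinite sequences, contradicting Step 2. Hence for some $K$ no such sequences exist. Step 1, with this $K$ and $\eta=1/K$, completes the proof. ■

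### 4.2. Local contraction

Some components of $\bar x$ and of the complementary vector $y_-$ are very small, so the active set can change within any neighbourhood of fixed radius. A bound on one Jacobian is therefore not sufficient.

Let $\mathcal T_\delta$ be the set of diagonal matrices with entries in $[0,1]$ whose diagonal differs from the indicator of $S$ in at most $\delta n$ positions. Put $c_*=d-\lambda_*$ for A1 and $c_*=d$ for B1. Since $\lambda_*\le1+m$, we have $c_*>0$. Define

$$\beta_*=c_*+\max\{\sqrt p,\theta\},\qquad\rho_*=\frac{\beta_*}{c_*+\lambda_*}.\tag{13}$$

By Proposition 2.2, $\rho_*<1$.

**Proposition 4.2:** *For each $\beta>\beta_*$ there are $T\in\mathbb N$ and $\delta>0$ such that w.o.p.*

$$\|J_T\cdots J_1\|\le\beta^T\quad\text{for all }\Theta_1,\dots,\Theta_T\in\mathcal T_\delta,\qquad\text{where }J_j=Q\Theta_j(A+c_*I)Q.$$

**Proof:** We choose a small $\eta$, then a large $T$, then a small $\delta$. Constants in $O(\eta)$ depend only on $m$ and $d$.

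For small $\delta$, w.o.p. $|p_y-p|\le\eta$, $|a_y-a|\le\eta$, and

$$\|u_E\|+\|\bar x_E\|\le\eta\qquad\text{whenever }|E|\le T\delta n.\tag{14}$$

To obtain (14), separate the components of $\sqrt n\,g$ that exceed a large constant in modulus, and apply (G2) to their squares. Condition on such a $y$. Fix $\Theta_1,\dots,\Theta_T$, and let $E$ be the union of their exceptional positions.

Decompose $\bar x^\perp$, independently of $G$, into $N=\lceil2T/\eta^2\rceil$ orthogonal subspaces of dimension at most $\lceil n/N\rceil$. For one such subspace $V$, let

$$W=V+J_1V+\dots+J_{T-1}\cdots J_1V.$$

For large $n$, $\dim W\le\eta^2n$. The space $W$ is generated by successive products with $G$. By (G3), the restriction of $G$ to $W$ is represented, in an orthonormal basis, by columns of a Gaussian matrix with at most $\eta^2n$ columns.

Put $f=u_S-a_y\bar x$, so that $\|f\|\le1$. By (G1), except with probability $2e^{-n\eta^2/2}$, all $v\in W$ satisfy

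$$\|(Gv)_{S\cup E}\|\le(\sqrt p+O(\eta))\|v\|,\qquad|f^tGv|\le2\eta\|v\|.\tag{15}$$

For $v\in W$ we have $J_jv=Q\Theta_j(c_*v+Gv+m(u^tv)u)$. Hence

$$\|J_jv\|\le(c_*+\sqrt p+O(\eta))\|v\|+m|u^tv|.\tag{16}$$

By (14), $\|\Theta_jQu-f\|\le\eta$. Also $mf^tu=m(p_y-a_y^2)=\theta+O(\eta)$. If $v$ is supported in $S\cup E$, then $f^tv=u_S^tv=u^tv+O(\eta)\|v\|$. For such $v\in W$, (15) gives

$$|u^tJ_jv|\le O(\eta)\|v\|+(c_*+\theta)|u^tv|.\tag{17}$$

Every vector in the range of a $J_j$ is supported in $S\cup E$, so (17) applies from the second step on.

As $\eta\to0$, the nonnegative $2\times2$ matrix of coefficients in (16)–(17) tends to a triangular matrix with spectral radius $\beta_*$. Fix $\beta_1\in(\beta_*,\beta)$, and choose $\eta$ so that the spectral radius is below $\beta_1$. Then $\|J_T\cdots J_1v\|\le C_1\beta_1^T\|v\|$ for $v\in V$, with $C_1$ independent of $T$. Combining the $N$ subspaces gives

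$$\|J_T\cdots J_1\|\le C_1\sqrt N\,\beta_1^T.$$

Since $N=O(T/\eta^2)$, we can fix $T$ so that the right-hand side is at most $\beta^T/2$.

It remains to make the bound uniform in the $\Theta_j$. Round their exceptional entries to multiples of $1/L$. For an integer $L$ that is large in terms of $T$, this changes the product by at most $\beta^T/2$. The number of rounded sequences is at most

$$\Big[\binom n{\lfloor\delta n\rfloor}(L+1)^{\delta n}\Big]^T,$$

which is at most $e^{n\eta^2/4}$ for small $\delta$. A union bound for (15), over these sequences and the $N$ subspaces, finishes the proof. ■

Proposition 4.2 can be viewed as a version of Geman's bound on the spectral radius [13] that tolerates changes of the active set.

**Proposition 4.3:** *For each $\rho\in(\rho_*,1)$ there are $\epsilon,C>0$ such that w.o.p. the following holds. For every initial point with $\|Q\hat x^0\|<\epsilon$, even one that depends on $A$, we have $\|\hat x^k-\bar x\|\le C\rho^k$ for all $k$.*

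**Proof:** Take $T$ and $\delta$ from Proposition 4.2, with $\beta_*<\beta<\rho(c_*+\lambda_*)$. Let $\eta$ be small, and assume that $|\lambda_y-\lambda_*|\le\eta$.

Write an iterate as a positive multiple of $\bar x+v$, with $v\perp\bar x$ and $\|v\|\le\eta$. The corresponding value $c$ of $c_k$ is $c_*+O(\eta)$. Since $(y+c\bar x)_+=(\lambda_y+c)\bar x$, we have

$$\big((A+cI)(\bar x+v)\big)_+=(\lambda_y+c)\bar x+\Theta(A+cI)v,$$

where $\Theta$ is diagonal with entries in $[0,1]$. We may take $\Theta_{ii}$ equal to the indicator of $i\in S$ unless $|((A+cI)v)_i|\ge|y_i|$. For any $\tau>0$, the number of such indices is at most

$$|\{i:|y_i|\le\tau/\sqrt n\}|+9d^2\eta^2n/\tau^2.$$

Choose first $\tau$ and then $\eta$ small. By (G2), w.o.p. this number is at most $\delta n$, so that $\Theta\in\mathcal T_\delta$. The next iterate is then a positive multiple of $\bar x+v'$, where $v'\perp\bar x$ and

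$$v'=\frac{Q\Theta(A+c_*I)Qv}{c_*+\lambda_*}+O(\eta\|v\|).$$

In particular, $\|v'\|\le C_2\|v\|$ for a constant $C_2\geq1$. If initially $\|v\|\le\eta C_2^{-T}$, then the expansion holds for $T$ steps. These steps multiply $\|v\|$ by at most $(\beta/(c_*+\lambda_*))^T+C_T\eta$, where $C_T$ does not depend on $\eta$. This factor is at most $\rho^T$ for small $\eta$. Repeating the argument proves the result. ■

### 4.3. Uniqueness and linear convergence

We now return to the original model.

**Theorem 4.4:** *Let $A$ be given by (2), with $m>0$ and $d>2+m$ fixed. Fix $\epsilon>0$ and $\rho\in(\rho_*,1)$, with $\rho_*$ as in (13). There are $C,\kappa>0$ such that, for every $n$ and every $0\neq x^0\ge0$ independent of $A$, the following hold with probability at least $1-Ce^{-\kappa n}$.*

(i) *EiCP$(A,I)$ has exactly one solution $(\bar\lambda,\bar x)$ with $\|\bar x\|=1$. Moreover, $|\bar\lambda-\lambda_*|\le\epsilon$, and the proportion of positive components of $\bar x$ is within $\epsilon$ of $p$.*

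(ii) *The sequence generated by Algorithm S is bounded and converges to a positive multiple $x^\infty$ of $\bar x$, with*

$$\|x^k-x^\infty\|\le C\rho^k\|x^0\|\qquad\text{for all }k\ge0.$$

**Proof:** By conditioning, we may take $x^0$ deterministic. Consider the following property of a pair $(A,x)$: we have $\|A\|\le d_0$, the number $x^tAx$ and the support of $x$ satisfy the estimates in (i), and $\|\hat x^k-x\|\le C\rho^k$ for all $k$.

By (G2) and Propositions 4.1 and 4.3, the planted pair has this property w.o.p. for a suitable $C$. By Corollary 3.3, w.o.p. every solution of EiCP$(A,I)$ has it. A solution exists [16], and the sequence $\{\hat x^k\}$ has only one limit. This proves (i).

By (3), the ratio $\|x^{k+1}\|/\|x^k\|$ is a Lipschitz function of $\hat x^k$, with a constant that depends only on $d$ and $d_0$. It equals 1 at $\bar x$, and it is at least 1 by Proposition 2.1. So it lies in $[1,1+C\rho^k]$. Multiplying these ratios proves (ii). ■

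**Remark 4.5:** By a union bound, (ii) holds w.o.p. for all $n$ canonical vectors at once. It therefore covers the rule of [15, Section 5.2], which selects one of them after inspecting $A$. The cost of accuracy $\epsilon$ is $O(n^2\log(1/\epsilon))$ arithmetic operations, which is linear in the number of entries of $A$.

## 5. Divergence for the case of nonpositive mean

### 5.1. Scalar splitting matrices

We call a solution $(\lambda,x)$ with support $S$ *leading* if no eigenvalue of $A_S$ has real part greater than $\lambda$.

We use two known results on an $r\times r$ matrix with independent real $N(0,1/r)$ entries.

**(R1)** Its empirical spectral measure satisfies a large deviation principle at speed $r^2$, with a good rate function that vanishes only at the uniform law on the unit disc [4]. In particular, for each $\tau>0$ there is $\kappa>0$ such that, for large $r$, the probability that all eigenvalues have real part at most $1-\tau$ is at most $e^{-\kappa r^2}$.

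**(R2)** Write the largest real part of an eigenvalue as $1+X_r/\sqrt r$, and the largest real eigenvalue as $1+Y_r/\sqrt r$. Then $X_r\to\infty$ in probability [8], while $Y_r$ converges in distribution [22,23]. Hence the probability $\pi_r$ that the largest real part is attained by a real eigenvalue tends to zero.

**Proposition 5.1:** *If $m<0$, then w.o.p. there is no leading solution. If $m=0$, the same holds with probability tending to one.*

**Proof:** Let $m<0$. Then $\lambda_*<\sqrt p$, so (G2) and Proposition 3.2 give $\nu\{\lambda_y\ge\sqrt{p_y}\}\le Ce^{-\kappa n}$. Apply Proposition 3.1 with $\tau=\min\{1,\kappa/(2|m|)\}$. It shows that w.o.p. every solution satisfies

$$\lambda<\sqrt{|S|/n}-\tau.\tag{18}$$

We claim that w.o.p. every $A_S$ has an eigenvalue with real part at least $\sqrt{|S|/n}-\tau$. If $|S|\le\tau^2n/4$, this follows by taking the trace, because w.o.p. all diagonal entries of $A$ exceed $-\tau/2$. For larger $S$, (R1) shows that the claim fails for $G_S$ with probability at most $e^{-\kappa'n^2}$. The density of $A_S$ relative to $G_S$ has second moment at most $e^{nm^2}$. So the claim fails for $A_S$ with probability at most $e^{(nm^2-\kappa'n^2)/2}$. A union bound over the $2^n$ sets proves the claim, and (18) then excludes leading solutions.

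For $m=0$ we use sign changes, as in the probabilistic analysis of pivoting methods [27]. The law of $A$ is invariant under $A\mapsto EAE$ for each of the $2^n$ diagonal sign matrices $E$, and these maps preserve the spectrum of $A_S$. Suppose that the largest real part in this spectrum is attained by a real eigenvalue. Then, almost surely, exactly two choices of $E$ turn that eigenpair into a solution with support $S$. The expected number of leading solutions is therefore

$$2^{1-n}\sum_{r=1}^n\binom nr\pi_r,$$

which tends to zero by (R2). ■

The projection in (3) is not injective, so it could in principle send an iterate onto the stable set of an unstable solution. We show that this has probability zero.

**Proposition 5.2:** *Fix $x^0$. For almost every $A$ with $\|A\|<d$, if $\{\hat x^k\}$ converges, then its limit is the eigenvector of a leading solution.*

**Proof:** Let $\mathbb F$ be the field of real rational functions of the entries of $A$. The determinant of a matrix of indeterminates is an irreducible polynomial. By a change of variables and Gauss's lemma, the characteristic polynomial of each $A_S$ is irreducible over $\mathbb F$. Hence every nonzero $X\in\mathbb F^S$ is cyclic, that is,

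$$\det[X,A_SX,\dots,A_S^{|S|-1}X]\ne0\quad\text{in }\mathbb F.$$

Once the supports of $x^1,\dots,x^k$ are prescribed, (3) expresses $x^k$ as a vector over $\mathbb F$. There are countably many such prescriptions. So, for almost every $A$, each iterate is a cyclic vector of the principal submatrix indexed by its support.

Suppose that $\hat x^k\to\bar x$. By Proposition 2.1, $\bar x$ belongs to a solution $(\bar\lambda,\bar x)$, which we may assume strictly complementary. Let $S$ be its support and $\bar c=\lim c_k$. For large $k$, the support of $x^k$ is $S$ and

$$\hat x^{k+1}=(A_S+c_kI)\hat x^k/N_k,\qquad N_k\to\bar\lambda+\bar c>0.$$

Suppose that $A_S$ has an eigenvalue $\mu$ with $\operatorname{Re}\mu>\bar\lambda$, and let $l$ be a left eigenvector for it. Cyclicity gives $l^t\hat x^k\ne0$ for large $k$, and

$$\frac{|l^t\hat x^{k+1}|}{|l^t\hat x^k|}\longrightarrow\frac{|\mu+\bar c|}{\bar\lambda+\bar c}>1.$$

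This is impossible for a sequence of unit vectors. ■

**Theorem 5.3:** *Let $A$ be given by (2), with $m\le0$ and $d>2+|m|$ fixed, and let $0\neq x^0\ge0$ be independent of $A$. With probability tending to one as $n\to\infty$, the sequence generated by Algorithm S satisfies $\|x^k\|\to\infty$, and $\{\hat x^k\}$ does not converge. For $m<0$ this holds w.o.p.*

**Proof:** Propositions 5.1 and 5.2 show that $\{\hat x^k\}$ does not converge. By Proposition 2.1, the norms $\|x^k\|$ are nondecreasing and unbounded. ■

### 5.2. Other splitting matrices

If $D$ is chosen independently of $A$, an iteration of A1 or B1 uses $A$ only through the product $Ax^k$. The next result covers all such choices. It also covers step sizes, splitting matrices and extrapolations computed from earlier products, but it does not allow products with $A^t$. Gaussian conditioning is used for lower bounds on other problems in [7,25].

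**Theorem 5.4:** *Let $A$ be given by (2), with $m<0$. There are $\delta,\epsilon>0$, depending only on $m$, with the following property. Suppose that a procedure accesses $A$ only through at most $\delta n$ adaptively chosen products $Av$, and returns $x\in\Sigma$. Then w.o.p.*

$$\|\min\{x,\lambda x-Ax\}\|>\epsilon\qquad\text{for all }\lambda\in\mathbb R.$$

**Proof:** For a standard Brownian motion $(W_t)$, put

$$\xi(t)=\lambda_*^{-2}\,\mathbb E\Big[\mathbb E\big[(W_1+h)_+\mid W_t\big]^2\Big],\qquad0\le t\le1.$$

This function is continuous and nondecreasing, and $\xi(1)=1$. By the Itô isometry,

$$\xi'(t)=\lambda_*^{-2}\,\mathbb E\big[\mathbb P(W_1+h>0\mid W_t)^2\big]\longrightarrow p/\lambda_*^2>1\qquad\text{as }t\to1.$$

So we can fix $\bar t\in(0,1)$ with $\xi(\bar t)<\bar t$.

Treat $x$ as one more query, and apply (G3) with $K=\lfloor\delta n\rfloor+1$. We obtain orthonormal vectors $q^j$ whose span contains $x$, and independent Gaussian vectors $g^j=Gq^j$. The orthogonal projection $\Pi_j$ onto the span of $q^1,\dots,q^j$ is determined by $g^1,\dots,g^{j-1}$ and the internal randomness of the procedure, on which we condition.

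For a unit vector $\alpha\in\mathbb R^K$, put $z=\sum_j\alpha_jg^j$ and $t_j=\sum_{i\le j}\alpha_i^2$. Given $\epsilon>0$, we claim that for small $\delta$, w.o.p.,

$$\big|\,\|(z+su)_+\|-\psi_2(s)\big|\le\epsilon,\qquad|u^t(z+su)_+-\psi_1(s)|\le\epsilon,\tag{19}$$

$$\|\Pi_j(z+hu)_+\|\le\lambda_*\sqrt{\xi(t_{j-1})}+\epsilon\tag{20}$$

for all $\alpha$, all $s\in[m,0]$ and all $j\le K$.

First fix $\alpha$, $s$ and $j$. Then (19) follows from (G2). For (20), let $X=(z+hu)_+$, and let $X'$ be its conditional expectation given $g^1,\dots,g^{j-1}$. By (G2), $\|X'\|^2$ concentrates at $\lambda_*^2\xi(t_{j-1})$. Conditionally, the components of $X-X'$ are independent and centred, with variance at most $1/n$. So $\|\Pi_j(X-X')\|$ has conditional mean at most $\sqrt{K/n}$, and it concentrates by (G1). Thus the estimates hold with tolerance $\epsilon/2$, except with probability $Ce^{-\kappa n}$, where $\kappa$ does not depend on $\delta$ once $\delta$ is small.

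The matrix with columns $g^j$ has norm at most 3 w.o.p. On that event, all the quantities are uniformly continuous in $(\alpha,s)$, uniformly in $n$. A net of cardinality $C_\epsilon^{K+1}$ and a union bound then prove the claim for small $\delta$.

Now take $\alpha_j=(q^j)^tx$ and $s=m\,u^tx$, so that $Ax=z+su$. Suppose that $r=\min\{x,\lambda x-Ax\}$ has norm at most $\epsilon$. The vectors $x'=x-r$ and $w'=\lambda x-Ax-r$ are nonnegative and complementary. For $\epsilon\le1/2$ and $\|A\|\le3+|m|$, the equality $(x')^tw'=0$ gives $|\lambda|\le C$. Since $Ax=\lambda x'-w'+(\lambda-1)r$, we obtain

$$(z+su)_+=\lambda_+x+O(\epsilon).$$

By (19), $\lambda_+=\psi_2(s)+O(\epsilon)$, which is bounded away from zero. Multiplying the last display by $mu^t$ gives $s=m\chi(s)+O(\epsilon)$. As $1-m\chi'\ge1$, it follows that $s=h+O(\epsilon)$. Therefore

$$x=(z+hu)_+/\lambda_*+O(\epsilon).$$

Let $j$ be the first index with $t_j>\bar t$. Then (20) gives

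$$\sqrt{\bar t}<\|\Pi_jx\|\le\sqrt{\xi(t_{j-1})}+O(\epsilon)\le\sqrt{\xi(\bar t)}+O(\epsilon).$$

The implied constants depend only on $m$, so this is a contradiction for small $\epsilon$. ■

## 6. Conclusion

For the Gaussian model (2), with $B=I$ and scalar splittings with $d>2+|m|$, the boundedness question of [15] has a sharp answer. With probability tending to one, the iterates are bounded if $m>0$ and unbounded if $m\le0$. In the first case the solution is unique, and convergence is linear at a rate that does not depend on the dimension. For $m<0$, every method based on products $Av$ needs $\Omega(n)$ of them to reach a small fixed residual.

Several questions remain. Our proofs use Gaussian entries and $B=I$, and they do not cover the splitting $D=-(A+A^t)/2$ recommended for A1 in [15], which depends on $A$. Outside a neighbourhood of the solution, Theorem 4.4 does not exclude exceptional initial points constructed from $A$. It would also be interesting to describe the transition when $m$ tends to zero with $n$, and to allow correlation between $a_{ij}$ and $a_{ji}$.
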